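# How Much Acceleration Survives a Safeguarded Inertial Term? Sharp Rate Exponents for Convex Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngwepe, Jolaoso, Aphane and Adenekan cut off Nesterov's inertial parameter so that $n^2\theta_n\|a_n-a_{n-1}\|^2\le\epsilon_n$, where $\epsilon_n$ is a vanishing tolerance. We ask which tolerances preserve acceleration. We answer this for split variational inclusions governed by subdifferentials, with a constant stepsize, no viscosity term, Nesterov parameter $\alpha\ge3$ and any nonincreasing tolerance. The worst-case objective error is determined up to powers of $\log n$, and the largest permitted inertia is optimal up to such factors. For $\epsilon_n=c/\log(n+1)$ and initial distance at most $R$, the worst-case exponent is exactly $\max\{1,8c/(4c+R^2)\}$. Every fixed problem has error at most $n^{-2+o(1)}$ if and only if $\liminf\epsilon_n\log n>0$. Otherwise, a linear problem in $\ell^2$ has error at least $1/(n\log^2n)$ infinitely often.

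**Keywords:** split variational inclusion; inertial term; safeguard; worst-case rate; Hilbert spaces

**MSC:** 65K15; 47J25; 90C25; 90C60

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $m_i:H_i\to2^{H_i}$ be maximal monotone, and let $B:H_1\to H_2$ be bounded and linear. The Split Variational Inclusion Problem (SVIP) of Moudafi [1] asks for a point of

$$\Gamma=\{a\in H_1:\ 0\in m_1(a),\ 0\in m_2(Ba)\}.\tag{1}$$

Writing $J_\sigma^m=(I+\sigma m)^{-1}$, Byrne et al. [2] solved it by iterating

$$U(a)=J_\sigma^{m_1}\big(a-\tau B^*(I-J_\sigma^{m_2})Ba\big).\tag{2}$$

We call the SVIP *convex* if $\Gamma\ne\emptyset$ and $m_i=\partial\varphi_i$ for proper, convex, lower semicontinuous functions $\varphi_i$. This includes all consistent split feasibility problems. After normalizing $\min\varphi_i=0$, we measure the error by

$$F(a)=\sigma\varphi_1(a)+\tau\min_{y\in H_2}\Big\{\sigma\varphi_2(y)+\tfrac12\|Ba-y\|^2\Big\}.\tag{3}$$

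This function vanishes exactly on $\Gamma$, and it dominates the residual $\frac12\|(I-J_\sigma^{m_1})a\|^2+\frac\tau2\|(I-J_\sigma^{m_2})Ba\|^2$. For $\tau\|B\|^2\le1$, iterating $U$ gives $F(a_n)=O(1/n)$.

The inertial version of (2) is

$$v_n=a_n+\theta_nd_n,\qquad a_{n+1}=U(v_n),\qquad d_n=a_n-a_{n-1}.\tag{4}$$

With $\theta_n=\beta_n:=(n-1)/(n+\alpha-1)$ and $\alpha\ge3$, this is the accelerated method of Nesterov [3] and Beck and Teboulle [4], whose rate is $O(n^{-2})$. For $\alpha>3$, the iterates converge weakly [5] and the rate is $o(n^{-2})$ [6]. Convergence of the iterates for $\alpha=3$ was proved in [7,8].

For general monotone operators, one usually reduces $\theta_n$ during the run so that $\sum\theta_n\|d_n\|^2<\infty$, following Alvarez and Attouch [9]. Lorenz and Pock [10, Eq. (27)] suggested $\theta_n=\min\{(n-1)/(n+2),\,c/(n^2\|d_n\|^2)\}$, and Liang, Fadili and Peyré [11] gave a related rule. The theorems for such online rules in [9–11] assume $\sup\theta_n<1$.

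Ngwepe et al. [12] used a vanishing tolerance. Their Algorithm 11 takes $\alpha>3$ and permits any $\theta_n$ with

$$0\le\theta_n\le\bar\theta_n=\min\Big\{\beta_n,\ \frac{\epsilon_n}{\max\{\|d_n\|,\,n^2\|d_n\|^2\}}\Big\}.\tag{5}$$

A quotient with zero denominator is read as $+\infty$. They describe this choice as optimal and recommend it for other algorithms [12, Remark 3(i)]. Their theorem gives no rate, and its proof does not use $\alpha>3$. This raises the following question.

*When the rule is used in iteration (4), which $\beta_n$ is known to accelerate, what rate does a given tolerance produce?*

The essential part of (5) is

$$\hat\theta_n=\min\Big\{\beta_n,\ \frac{\epsilon_n}{n^2\|d_n\|^2}\Big\}.\tag{6}$$

We always have $\bar\theta_n\le\hat\theta_n$, with equality when $\epsilon_n\ge n^{-2}$. The rate theory for general inertial sequences [13] needs inequalities on the sequence $\{\theta_n\}$ that (6) does not enforce. The theory of inexact accelerated methods [14] would apply if the discarded momentum were summable with weight $n$, which (6) does not enforce either.

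For nonincreasing $\{\epsilon_n\}$, our answer is expressed by

$$S_{l,n}=\sum_{l<j\le n}\frac{\sqrt{\epsilon_j}}{j},\qquad \Omega_n(R)=\max_{1\le l\le n}\ \frac1{l^2}\exp\Big(-\frac{2S_{l,n}^2}{R^2}\Big).\tag{7}$$

Theorem 1 shows that the worst-case error of (4) and (6), over convex SVIPs with initial distance at most $R$, equals $\min\{1/n,\Omega_n(R)\}$ up to powers of $\log n$. The lower bound holds for every choice permitted by (5). Theorem 2 gives necessary and sufficient conditions for three degrees of acceleration on each fixed problem. These results isolate the inertial rule. They do not cover the self-adaptive stepsize, the viscosity term or the fixed point step of [12].

## 2. Preliminaries

We write $x^+=\max\{x,0\}$, and $\log$ is the natural logarithm. The second term of (3) is convex with gradient $\tau B^*(I-J_\sigma^{m_2})B$, which is $1$-Lipschitz when $\tau\|B\|^2\le1$. Thus $U$ is the proximal gradient map of $F$ with unit step, and the following standard inequality applies.

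**Lemma 1** ([4, Lemma 2.3]). *For a convex SVIP with $\tau\|B\|^2\le1$ and all $v,y\in H_1$,*

$$F(Uv)+\tfrac12\|Uv-y\|^2\le F(y)+\tfrac12\|v-y\|^2.\tag{8}$$

The usual energy of the accelerated method can increase when the inertia is reduced. We will modify it with the following function $\psi(W,u,b)$, defined for $W\ge0$, $u\in\mathbb R$ and $b>0$.

| Region | Conditions | $\psi$ |
|---|---|---|
| I | $W\le b,\ u\ge-W/2$ | $W+u$ |
| II | $W\le2b,\ u\le-W/2$ | $W/2$ |
| III | $b\le W\le2b,\ -W/2\le u\le0$ | $b+u(2b/W-1)$ |
| IV | $W\ge b,\ u\ge0$ | $b+u$ |
| V | $W\ge2b,\ u\le0$ | $b$ |

The formulas agree on common boundaries. We omit $b$ when it is fixed.

**Lemma 2.** *The following statements hold.*

*(i) $0\le\psi\le\min\{W,b\}+u^+$. The function $\psi$ is nondecreasing in each variable and $1$-Lipschitz in each of $W$ and $u$.*

*(ii) If $z\ge0$ and $W+z\le b$, then $\psi(W,u+z)\le\psi(W+z,u)$.*

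*(iii) If $0<\rho\le1$, then $\psi(W,\rho u)\le\psi\big(W+\frac b2\log\frac1\rho,\,u\big)$.*

*(iv) If $t>1$, $0\le t(t-1)Y\le W$ and $Q\ge Y/2$, then*

$$\psi\big(W+(t-1)Y+Q,\ (1-\tfrac1t)u-(t-1)Y\big)\le\psi(W,u)-\frac ut+Q.$$

**Proof.** In region III, put $\lambda=-2u/W\in[0,1]$ and $r=b/W\in[\frac12,1]$. Then $\psi_W=\lambda r$, $\psi_u=2r-1$ and $\psi_b=1-\lambda$. Together with the table, this gives (i). Statement (ii) holds because $\psi=\max\{W+u,W/2\}$ for $W\le b$.

In each region, and for $0\le y\le W$,

$$\tfrac b2\psi_W+u\psi_u\ge0,\qquad y(\psi_W-\psi_u)+u(1-\psi_u)\le0.\tag{9}$$

Indeed, in regions I–V the first expression equals, respectively,

$$\tfrac b2+u,\qquad \tfrac b4,\qquad \tfrac12\lambda W(1-r)^2,\qquad u,\qquad 0,$$

and the second equals

$$0,\qquad \tfrac y2+u,\qquad -y(1-\lambda)(2r-1)-\lambda(1-r)(W-y),\qquad -y,\qquad u.$$

Two Lipschitz functions of one variable have the same derivative almost everywhere on the set where they agree. Hence, along a smooth path, $\psi$ can be differentiated almost everywhere by the formula of any region containing the current point.

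For (iii), use the path $x\mapsto\big(W+\frac b2(\log\frac1\rho-x),\,ue^{-x}\big)$ on $[0,\log\frac1\rho]$. By the first inequality in (9), $\psi$ is nonincreasing along it.

For (iv), put $y=t(t-1)Y$ and $x_0=\log\frac t{t-1}$. Use the path $(W+yx,u(x))$ on $[0,x_0]$, where $u(x)=(u+y)e^{-x}-y$. By the second inequality in (9), the derivative of $\psi$ along it is at most $-u(x)$. Integration gives

$$\psi\big(W+yx_0,\ (1-\tfrac1t)u-(t-1)Y\big)\le\psi(W,u)-\frac ut-(t-1)Y+yx_0.$$

Since $x_0\le\frac12(\frac1t+\frac1{t-1})$, we have $yx_0\le(t-\frac12)Y\le(t-1)Y+Q$. The Lipschitz bound in $W$ now gives (iv). $\square$

## 3. Main Results

Throughout this section we assume:

- **(C1)** The SVIP is convex, $\sigma,\tau>0$ and $\tau\|B\|^2\le1$.
- **(C2)** $\alpha\ge3$, and $\{\epsilon_n\}_{n\ge1}$ is positive and nonincreasing.

---

**Algorithm 1** Safeguarded inertial method.

**Step 0:** Choose $a_0\in H_1$. Set $a_1=U(a_0)$ and $n=1$.

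**Step 1:** Set $\theta_n=\hat\theta_n$ as in (6), and $v_n=a_n+\theta_n(a_n-a_{n-1})$.

**Step 2:** Compute $a_{n+1}=U(v_n)$. Increase $n$ by one and return to Step 1.

---

An *admissible run* is a sequence generated in the same way with arbitrary $\theta_n\in[0,\hat\theta_n]$. These parameters may depend on the problem and on the iterates.

**Remark 1.** Every choice permitted by (5) is admissible. If $\epsilon_n\ge n^{-2}$ for all $n\ge2$, then Algorithm 1 uses exactly $\theta_n=\bar\theta_n$. Indeed, the quotients in (5) and (6) differ only if $\|d_n\|<n^{-2}$, and then both exceed $1$.

### 3.1. Convergence Analysis

Fix $p\in\Gamma$ and $R>0$ with $\|a_0-p\|\le R$. Set $\theta_0=0$, $d_0=0$, $v_0=a_0$, and

$$F_n=F(a_n),\qquad k_n=\tfrac12\|d_n\|^2,\qquad G_n=F_n+k_n,\qquad E_n=F_n+\theta_n^2k_n,$$

$$h_n=\tfrac12\|a_n-p\|^2,\qquad \Delta_n=h_n-h_{n-1},\qquad q_n=\tfrac12\|v_n-p\|^2-h_n,\qquad \pi_n=\epsilon_n/n^2.$$

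Apply (8) with $v=v_{n-1}$ and $y=a_{n-1}$ or $y=p$, and expand $q_n$. For every admissible run and $n\ge1$, this gives

$$E_n\le G_n\le E_{n-1},\qquad \Delta_n+F_n\le q_{n-1},\qquad q_n=\theta_n\big(\Delta_n+(1+\theta_n)k_n\big).\tag{10}$$

Moreover,

$$2\theta_nk_n\le\pi_n,\qquad \theta_n\|d_n\|\le\sqrt{\pi_n}.\tag{11}$$

For Algorithm 1, the first inequality in (11) is an equality whenever $\theta_n<\beta_n$.

Put $\gamma=\alpha-1\ge2$ and define

$$t_n=1+\frac{n-1}\gamma,\qquad A_n=t_{n+1}(t_{n+1}-1),\qquad \mu_n=\frac{24n+1}{100},\qquad b_n=\kappa_nA_n\pi_n,$$

where $\kappa_1=\kappa_2=\frac74$ and $\kappa_n=\frac53$ for $n\ge3$. Then $t_{n+1}\beta_n=t_n-1$. The sequence $\{b_n\}$ is nonincreasing because $A_n/n^2=(1+\gamma/n)/\gamma^2$. Our energy is

$$V_n=\psi(A_nE_n,\ t_{n+1}q_n,\ b_n)+h_n+\mu_nE_n.$$

In region I, the first two terms form the classical energy of [4,5].

**Lemma 3.** *For Algorithm 1, $V_1\le h_0$ and $V_n\le V_{n-1}-F_n/100$ for $n\ge2$.*

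**Proof.** Since $t_{n+1}-t_n\le\frac12$,

$$A_n+\tfrac14=(t_{n+1}-\tfrac12)^2\le t_n^2.\tag{12}$$

As $\theta_1=0$ and $q_0=q_1=0$, it follows that $V_1\le h_1+(A_1+\frac14)F_1\le h_1+F_1\le h_0$.

Fix $n\ge2$ and drop the index $n$ from $F,k,E,\Delta,\theta,\beta,A,b$. Write $t=t_{n+1}$, $t'=t_n$ and $\rho=\theta/\beta\in(0,1]$. Set

$$W'=t'(t'-1)(F+k),\qquad u'=t'(\Delta+F),\qquad Y=F-(1+\theta)k,$$

$$D=\mu_{n-1}-\mu_n\theta^2,\qquad Q=\tfrac34F+Dk.$$

Because $\mu_n\beta\le\mu_{n-1}$, we have $D\ge\mu_{n-1}\max\{1-\theta,\,1-\rho^2\}$. By (10),

$$u:=tq_n=\rho\big[(1-1/t')u'-(t'-1)Y\big].$$

It suffices to prove

$$\psi(AE,u)\le\psi(W',u')-u'/t'+Q.\tag{13}$$

Indeed, (13) gives $V_n\le\psi(W',u',b)+h_{n-1}+\mu_{n-1}G_n-F/100$. This is at most $V_{n-1}-F/100$, by (10) and the monotonicity of $\psi$.

We first show that

$$W'+(t'-1)Y+Q-AE\ge\tfrac b2\log\tfrac1\rho.\tag{14}$$

The left side equals $(t'^2-\frac14-A)F+gk$, where

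$$g=(\beta-\theta)(t^2\beta+A\theta)+D\ge(1-\rho^2)\Big[\tfrac12\beta^2(t^2+A)+\mu_{n-1}\Big].$$

The coefficient of $F$ is nonnegative by (12), which settles the case $\rho=1$. If $\rho<1$, then $k=\pi_n/(2\beta\rho)$. Since $(1-\rho^2)/\rho\ge2\log\frac1\rho$, it remains to check $\kappa_nA\le\beta(t^2+A)+2\mu_{n-1}/\beta$. After multiplication by $\gamma/t$, this reads

$$\kappa_nn\le\frac{(n-1)(2n+\gamma)}{n+\gamma}+\frac{2\mu_{n-1}\gamma^2}{n-1}.$$

The derivative of the right side in $\gamma$ is at least $0.96\gamma-1>0$, so we may take $\gamma=2$. For $n=2$, both sides are then $\frac72$. For $n\ge3$, the right side is at least $2n-2.08+\frac6{n+2}\ge\frac53n$. This proves (14).

**CASE A:** $Y\ge0$. Here $t'(t'-1)Y\le W'$ and $Q\ge Y/2$. Lemma 2(iii) and (14) give

$$\psi(AE,u)\le\psi\big(W'+(t'-1)Y+Q,\ u/\rho\big),$$

and Lemma 2(iv) yields (13).

**CASE B:** $Y<0$. Put $z=-t\theta Y$, so that $u-z=\rho(1-1/t')u'$ and $0<z\le-(t'-1)Y$. Write $z=z_1+z_2$, where $z_1=\min\{z,(b-AE)^+\}$.

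We claim that $z_2\le Dk$. If $z_2>0$, then $z_2=\min\{z,\,z+AE-b\}$. Since $0\le t\theta/A\le1$, (11) gives

$$z_2\le z+\frac{t\theta}A(AE-b)\le t\theta\big(1+\theta+\theta^2-2\kappa_n\theta\big)k.$$

Recall that $t\le(n+2)/2$. For $n\ge3$, the coefficient of $k$ is at most

$$t\theta(1-\tfrac43\theta)(1-\theta)\le\tfrac3{32}(n+2)(1-\theta)\le\mu_{n-1}(1-\theta)\le D.$$

For $n=2$, we have $t\le2$, $\theta\le\frac14$ and $D\ge\frac14-\frac12\theta^2$. The claim then follows from

$$\tfrac14-\tfrac12\theta^2-2\theta(1-\tfrac52\theta+\theta^2)=\tfrac14(1-4\theta)(1-4\theta+2\theta^2)\ge0.$$

Lemma 2(i)–(iii) and (14) now give

$$\psi(AE,u)\le\psi(AE+z_1,\ u-z)+z_2\le\psi\big(W'+Q-z_2,\ (1-1/t')u'\big)+z_2.$$

Applying Lemma 2(iv) with $0$ and $Q-z_2\ge0$ in place of $Y$ and $Q$ proves (13). $\square$

**Lemma 4.** *For Algorithm 1 and $n\ge1$,*

$$h_n\le R^2/2,\qquad E_n\le3R^2/n,\qquad t_{n+1}q_n\le\epsilon_1.$$

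*If $\epsilon_n\to0$, then $\{h_n\}$ converges.*

**Proof.** The first two bounds follow from $V_n\le h_0$. For $n\ge2$, (10) and (11) give $q_n\le\beta_nq_{n-1}^++\pi_n$. Since $t_nt_{n+1}\le n^2$,

$$t_{n+1}q_n^+\le(1-1/t_n)\,t_nq_{n-1}^++\epsilon_n/t_n.$$

The third bound follows by induction. As $\sum1/t_n=\infty$, we also obtain $t_{n+1}q_n^+\to0$ when $\epsilon_n\to0$.

Lemma 3 gives $\sum F_n<\infty$, so $\sum E_n<\infty$ by (11). Since $\{E_n\}$ is nonincreasing, $nE_n\to0$. If $\epsilon_n\to0$, it follows that

$$0\le V_n-h_n\le b_n+t_{n+1}q_n^++\mu_nE_n\to0.$$

The sequence $\{V_n\}$ converges, and therefore so does $\{h_n\}$. $\square$

The next lemma shows that the error can decrease slowly over a long interval only if the distance to $p$ decreases by a definite amount.

**Lemma 5.** *For Algorithm 1, the following statements hold.*

*(i) There is $C=C(\alpha,\epsilon_1,R)\ge1$ with the following property. Let $s\ge0$, $K=(1+s)^4$, $M\ge K$ and $\max\{2,K\}\le l\le n$. If $G_j\ge M/j^2$ for $l<j\le n$, then*

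$$G_n\le C\max\Big\{G_l,\frac M{l^2}\Big\}\Big(\frac nl\Big)^{CK/M}\exp\big(s^2(h_l-h_n)-2sS_{l,n}\big).\tag{15}$$

*(ii) For each $r>0$, there are $C$ and $n_0$, depending only on $\alpha,\epsilon_1,R,r$, with the following property. If $n\ge n_0$ and $h_l-h_n\le r^2/2$ for $\log^5n\le l\le n$, then $F_n\le C\,\Omega_n(r)\log^5n$.*

**Proof.** (i) The constant $C$ may increase from line to line. For $j\ge2$, put

$$x_j=\Delta_j-k_j,\qquad w_j=(sx_j+2\sqrt{\pi_j})^+,\qquad Z_j=G_j+\tfrac12w_j^2.$$

By (10) and Lemma 4, $G_j\le C/j$ and $w_j\le C(1+s)/j$. By (10) and (11),

$$x_{j+1}\le q_j-G_{j+1}\le\theta_jx_j+\tfrac32\pi_j-G_{j+1}.$$

Multiply by $sw_{j+1}$ and use $\pi_{j+1}\le\pi_j$ to get

$$\begin{aligned}sw_{j+1}\big(G_{j+1}-\tfrac32\pi_j\big)&\le\theta_jw_jw_{j+1}+2(1-\theta_j)\sqrt{\pi_j}\,w_{j+1}-w_{j+1}^2\\&\le\tfrac12(w_j^2-w_{j+1}^2)+2\pi_j\frac{1-\theta_j}{1+\theta_j}.\end{aligned}$$

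The second line uses $\theta_jw_jw_{j+1}\le\frac12(w_j^2+\theta_j^2w_{j+1}^2)$ and completion of the square.

If $\theta_j=\beta_j$, the last term is at most $\alpha\pi_j/j$. Otherwise $\pi_j=2\theta_jk_j$, and that term is at most $(1-\theta_j^2)k_j\le G_j-G_{j+1}$. In both cases,

$$(1+sw_{j+1})Z_{j+1}\le Z_j+\frac{\alpha\pi_j}j+sw_{j+1}\Big(\tfrac32\pi_j+\tfrac12w_{j+1}^2\Big)\le Z_j+\frac{CK}{j^3}.\tag{16}$$

The right side is at most $C\max\{G_l,M/l^2\}$ for $j=l$, and at most $Z_j(1+CK/(Mj))$ for $l<j<n$.

Next, $k_j\le G_j-G_{j+1}+\pi_j/2$ implies $\sum_{j>l}k_j\le C/l$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain

$$\sum_{l<j\le n}\log(1+sw_j)\ge s^2(h_n-h_l)+2sS_{l,n}-CK/l.$$

Since $l\ge K$, iterating (16) over $l\le j<n$ proves (15). The case $l=n$ is trivial.

(ii) Put $M=\log^5n$ and $l_0=\lceil M\rceil$. Let $l$ be the last index in $(l_0,n]$ with $G_l<M/l^2$, or let $l=l_0$ if there is none. Since $G_{l_0}\le C/l_0$, in either case $G_l\le CM/l^2$.

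Take $s=2S_{l,n}/r^2=O(\log n)$. Then $K=O(\log^4n)$, so (i) applies for large $n$, and $(n/l)^{CK/M}$ is bounded. The exponent in (15) is at most $-2S_{l,n}^2/r^2$, as required. $\square$

### 3.2. Lower Bounds

The first example is a maximum of coordinates that become active one at a time, as in the classical construction of Nemirovski and Yudin [15]. Here the weights are geometric, and progress is bounded by the length of the path.

**Lemma 6.** *For every $R>0$ and $n\ge n_0(R)$, there are a convex SVIP in dimension $O(\log^2n)$ and a point $a_0$ with $\operatorname{dist}(a_0,\Gamma)\le R$ such that every admissible run satisfies*

$$F_n\ge e^{-13}(\log n)^{-5}\min\{1/n,\ \Omega_n(R)\}.$$

**Proof.** *Step 1: The problem.* Put $L=\log n$. Let $l$ attain the maximum in (7), and write $S=S_{l,n}$. Since $\Omega_n(R)\ge n^{-2}$, we have $S^2\le R^2L$. Let $s>0$ solve $s^2R^2/2=sS+7$. Then $s\ge2S/R^2$, and hence

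$$sS\le2S^2/R^2+7\le2L+7,\qquad s=O(\sqrt L).\tag{17}$$

Define

$$\delta=1/L,\quad r=e^{-\delta},\quad c=\sqrt{2\delta}/s,\quad N=\lfloor(sS+7)L\rfloor,\quad \Phi=L^{-5}\min\{l^{-2},\,e^{sS}/n\}.$$

Take $H_1=H_2=\mathbb R^N$, $B=I$, $\sigma=\tau=1$, $\varphi_2=0$ and

$$\varphi_1(x)=F(x)=\frac\Phi c\max_{0\le i<N}r^ix_i^+,\qquad a_0=(c,\dots,c).$$

Then $0\in\Gamma$, $\|a_0\|^2=2\delta N/s^2\le R^2$ and $F_0=\Phi$.

The vector $g_{j+1}=v_j-a_{j+1}$ belongs to $\partial F(a_{j+1})$, so its entries are nonnegative. By induction, $a_{j+1}\le v_j\le a_j$ coordinatewise. The subgradient inequality and (10) give

$$\|g_{j+1}\|^2\le F(v_j)-F_{j+1}\le F_j-F_{j+1},\qquad \|d_j\|^2\le2\Phi.\tag{18}$$

*Step 2: A comparison sequence.* Put $\bar F_j=\Phi e^{-sS_{l,j}}$, where $S_{l,j}=0$ for $j\le l$. Then

$$j\bar F_j\le eL^{-5}\qquad(1\le j\le n).\tag{19}$$

This is clear for $j\le l$. For $j>l$, the sequence $\log\bar F_j+\sum_{i=1}^j1/i$ has increments $(1-s\sqrt{\epsilon_j})/j$. Their sign can change only from negative to positive, so its maximum on $[l,n]$ is attained at an endpoint. Now (19) follows from $\max\{l\bar F_l,n\bar F_n\}\le L^{-5}$.

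By (17), it suffices to show that $F_j\ge e^{-6}\bar F_j$ for all $j\le n$. Suppose that this first fails at $j_1$. Let $j_0<j_1$ be the last index with $F_{j_0}\ge\bar F_{j_0}$. With $S'=S_{l,j_1}-S_{l,j_0}\le S$, we have

$$F_{j_1}<e^{-6-sS'}F_{j_0}.\tag{20}$$

*Step 3: The length of the path.* Let $\Lambda=\sum_{j_0<j\le j_1}\|d_j\|$. The terms with $j\le\max\{j_0,l\}+1$ contribute at most $(l+1)\sqrt{2\Phi}=O(L^{-5/2})$. For the others, use $\|d_j\|\le\sqrt{\pi_{j-1}}+\|g_j\|$.

Since $F_j<\bar F_j$ for $j_0<j\le j_1$, summation by parts with (18) and (19) gives

$$\sum_{j=j_0+2}^{j_1}j\|g_j\|^2\le(j_0+2)F_{j_0+1}+\sum_{j=j_0+2}^{j_1-1}F_j=O(L^{-4}).$$

By the Cauchy–Schwarz inequality,

$$\Lambda\le S'+O(L^{-3/2}).\tag{21}$$

*Step 4: Progress requires length.* When $F_j>0$, define the integer $i_j\ge1$ by $\Phi r^{i_j}<F_j\le\Phi r^{i_j-1}$. For $j<j_1$ and large $n$, we have $i_j\le(sS+6)L+1\le N-1$.

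Coordinate $i_j$ does not attain the maximum defining $F$ at any of $a_1,\dots,a_j$. It therefore vanishes in $g_1,\dots,g_j$, and so $(a_j)_{i_j}=c$. Since $\sqrt{2\Phi}/c=O(L^{-3/2})<1-r$ for large $n$, (18) gives $F_{j+1}>\Phi r^{i_j+1}$. Thus $i_{j+1}\in\{i_j,i_j+1\}$.

For $1\le i\le N$, define

$$P_i(x)=\sum_{0\le k<i}r^{i-k}x_k^+.$$

This function has Lipschitz constant at most $r/\sqrt{1-r^2}$. From $(a_j)_k^+\le cr^{i_j-1-k}$, we obtain

$$0\le P_{i_j}(a_j)\le\frac{cr}{1-r^2}\qquad(j\le j_1).$$

For $j<j_1$, it follows that

$$P_{i_j+1}(a_j)-P_{i_j}(a_j)=rc-(1-r)P_{i_j}(a_j)\ge\frac{cr^2}{1+r}.$$

Consequently,

$$P_{i_{j+1}}(a_{j+1})-P_{i_j}(a_j)\ge\frac{cr^2}{1+r}(i_{j+1}-i_j)-\frac r{\sqrt{1-r^2}}\|d_{j+1}\|.$$

Summing over $j_0\le j<j_1$ yields, for large $n$,

$$\delta(i_{j_1}-i_{j_0})\le\frac\delta{r(1-r)}+\frac\delta{rc}\sqrt{\frac{1+r}{1-r}}\;\Lambda\le1+o(1)+(1+2\delta)s\Lambda.$$

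By (17) and (21),

$$\log(F_{j_0}/F_{j_1})\le\delta(i_{j_1}-i_{j_0}+1)\le sS'+5+o(1).$$

The error terms depend only on $n$ and $R$, so this contradicts (20) for $n\ge n_0(R)$. $\square$

To obtain one problem that is slow at infinitely many times, take $H_1=H_2=\ell^2$, $Bx=(2^{-i/2}x_i)_{i\ge0}$ and $\sigma=\tau=1$. Let $\varphi_1=0$, and let $\varphi_2$ be the indicator function of $\{0\}$. Then

$$U=I-B^*B,\qquad F(x)=\tfrac12\sum_{i\ge0}2^{-i}x_i^2.\tag{22}$$

**Lemma 7.** *In problem (22), let $a_0=(c_i)$, $1\le l<n$ and $\eta\ge\epsilon_l$. If $c_i^2\ge256\eta$ whenever $l^2\le2^i\le16n^2$, then every admissible run satisfies*

$$F_n\ge\frac{4\eta}{n+l^{3/2}n^{1/2}}.$$

**Proof.** Define $y_0=0$, $y_{j+1}=1+\theta_jy_j$ and $T_j=y_1+\dots+y_j\le j^2$. Fix $i$ and put $\nu=2^{-i}$. We have $(a_j)_i=P_jc_i$, where $P_0=1$, $D_0=0$ and

$$D_{j+1}=\theta_jD_j+\nu(P_j-\theta_jD_j),\qquad P_{j+1}=P_j-D_{j+1}.$$

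As long as $\nu T_j\le\frac12$,

$$\tfrac12\nu y_j\le D_j\le\nu y_j,\qquad 1-\nu T_j\le P_j\le1.\tag{23}$$

This follows by induction, since (23) implies $1-\nu T_{j+1}\le P_j-\theta_jD_j\le1$.

Let $k$ be the last index in $[l,n]$ with $T_k\le l^2$. If $k<n$, then $T_{k+1}\le2l^2+1$. For $k<j<n$, choose $i$ with $2T_j\le2^i<4T_j$. By (23), $\|d_j\|\ge2\sqrt\eta\,y_j/T_j$. Thus (11) gives $\theta_jy_j\le T_j/(2j)$, and so

$$T_{j+1}-2(j+1)\le\Big(1+\frac1{2j}\Big)(T_j-2j).$$

Since $1+\frac1{2j}\le\sqrt{j/(j-1)}$, we obtain $T_n\le\bar T:=2(n+l^{3/2}n^{1/2})$. This also holds if $k=n$.

Finally, choose $i$ with $2\bar T\le2^i<4\bar T\le16n^2$. By (23), $F_n\ge2^{-i}c_i^2/8\ge8\eta/\bar T$. $\square$

### 3.3. The Rate Theorems

Let $\mathcal W_n(R)$ be the supremum of $F(a_n)$ for Algorithm 1, taken over all problems satisfying (C1) and all $a_0$ with $\operatorname{dist}(a_0,\Gamma)\le R$.

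**Theorem 1.** *Assume (C2) and let $R>0$. There are $C$ and $n_0$, depending only on $\alpha,\epsilon_1,R$, such that for $n\ge n_0$,*

$$\frac{1}{C\log^5n}\ \le\ \frac{\mathcal W_n(R)}{\min\{1/n,\ \Omega_n(R)\}}\ \le\ C\log^5n.$$

*For each such $n$, the lower bound holds on a single problem of dimension $O(\log^2n)$ for all admissible runs.*

**Proof.** Let $p$ be the projection of $a_0$ onto the closed convex set $\Gamma$. Lemma 4 gives $F_n\le3R^2/n$ and $h_l-h_n\le R^2/2$. Lemma 5(ii) with $r=R$ completes the upper bound. The lower bound is Lemma 6. $\square$

**Theorem 2.** *Assume (C2). In each row of the table, Algorithm 1 has the stated property for every problem satisfying (C1) and every starting point if and only if the stated condition holds.*

| | Property | Condition |
|---|---|---|
| (i) | $F_n=O(n^{-2})$ | $\inf\epsilon_n>0$ |
| (ii) | $F_n\le n^{-2+o(1)}$ | $\liminf\epsilon_n\log n>0$ |
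| (iii) | $F_n\le n^{-2}\log^5n$ infinitely often | $\sum\epsilon_n/n=\infty$ |

*If the condition in (ii) fails, problem (22) has a starting point from which every admissible run satisfies $F_n\ge1/(n\log^2n)$ infinitely often. If the condition in (iii) fails, it has one for which this inequality holds for all $n\ge8$.*

**Proof.** Put $l_k=2^{2^k}$ for $k\ge0$. By Cauchy condensation, applied twice,

$$\sum_n\epsilon_n/n<\infty\iff\sum_k2^k\epsilon_{l_k}<\infty.\tag{24}$$

*Sufficiency in (i).* In Lemma 5(i), take $s=2/\sqrt{\inf\epsilon_n}$ and $M=CK$. Put $l_*=\lceil K\rceil+1$. For $n>l_*$, let $l$ be the last index in $(l_*,n]$ with $G_l<M/l^2$, or let $l=l_*$ if there is none. Since $2sS_{l,n}\ge4\log(n/l)-4$, (15) gives

$$G_n=O\big(l^{-2}(l/n)^3\big)=O(n^{-2}).$$

*Sufficiency in (ii).* By (i), we may assume $\epsilon_n\to0$. Then $\{h_n\}$ converges, so Lemma 5(ii) gives $F_n=O(\Omega_n(r)\log^5n)$ for every $r>0$.

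For the particular tolerance $c/\log(j+1)$, integral comparison gives $S_{l,n}=2\sqrt c\,(\sqrt{\log n}-\sqrt{\log l})+O(1)$, uniformly in $l$. With $L=\log n$, it follows for this tolerance that

$$-\log\Omega_n(r)=\min_{0\le x\le\sqrt L}\Big\{2x^2+\frac{8c}{r^2}(\sqrt L-x)^2\Big\}+O(\sqrt L)=\frac{8cL}{4c+r^2}+O(\sqrt L).\tag{25}$$

Our tolerance is at least $c/\log(j+1)$ for some $c>0$, and increasing the tolerance cannot increase $\Omega_n$. Letting $r\downarrow0$ proves the assertion.

*Sufficiency in (iii).* Suppose that $F_j>j^{-2}\log^5j$ for all large $j$. For large $l$, put $S=S_{l,l^2}$ and apply (15) with $n=l^2$, $M=\log^5l$ and $s=3\log l/(1+S)$. This gives

$$l^{-4}\le C'\exp\big(s^2(h_l-h_{l^2})-6\log l+2s\big),$$

with $C'$ independent of $l$. Hence $s^2(h_l-h_{l^2})\ge\log l-2s$ for large $l$. Since $S\ge\frac12\sqrt{\epsilon_{l^2}}\log l$,

$$h_l-h_{l^2}\ge\frac{(1+S)^2-6(1+S)}{9\log l}\ge\frac{S^2/18-2}{\log l}\ge\frac{\epsilon_{l^2}\log l}{72}-\frac2{\log l}.$$

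Along $l=l_k$, the left side telescopes. Thus $\sum2^k\epsilon_{l_k}<\infty$, which by (24) contradicts $\sum\epsilon_n/n=\infty$.

*Necessity.* We use problem (22) and put $\eta_l=\epsilon_l+1/\log^2l$ for $l\ge2$. For $l<n$, let $\xi^{l,n}$ have entries $256\eta_l$ when $l^2\le2^i\le16n^2$, and zero otherwise. Then

$$\|\xi^{l,n}\|_1\le256\eta_l\big(5+2\log_2(n/l)\big).$$

Given a family of pairs for which these norms are summable, define $a_0=(c_i)\in\ell^2$ by $c_i^2=\sum\xi_i^{l,n}$. Lemma 7 then applies to every pair in the family.

If $\epsilon_l\to0$, take $n=l\lceil1/\eta_l\rceil$. The norms tend to zero, so they are summable along a subsequence. For large $l$, we have $l<n\le l^3$. Lemma 7 gives $n^2F_n\ge2\eta_l(n/l)^{3/2}\to\infty$ along that subsequence.

If $\liminf\epsilon_l\log l=0$, take $n=l^3$. The norms are $O(\eta_l\log l)$, so they are again summable along a subsequence. There, $F_n\ge2\eta_l/n\ge1/(n\log^2n)$.

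If $\sum\epsilon_n/n<\infty$, take all the pairs $(l_k,l_k^6)$. Their norms are summable by (24). Every $n\ge8$ lies in some interval $[l_k^3,l_k^6]$, and Lemma 7 applies to $(l_k,n)$. It gives $F_n\ge2\eta_{l_k}/n\ge1/(n\log^2n)$. $\square$

**Remark 2.**

(i) Theorem 1 gives a precise sense in which the largest permitted inertia is optimal. No rule for choosing $\theta_n\in[0,\hat\theta_n]$ improves its worst-case error by more than a power of $\log n$.

(ii) The upper bounds use the problem only through (8) and the existence of a minimizer. They therefore hold for the safeguarded accelerated proximal gradient method on any solvable composite convex problem, with a constant step at most the reciprocal of the gradient's Lipschitz constant. In that setting, $F$ is the objective gap multiplied by the step.

## 4. Illustrations

The following examples evaluate the theorems analytically, under (C1) and (C2).

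**Example 1.** Let $\epsilon_n=c/\log^\nu(n+1)$ with $c>0$ and $\nu\ge0$. The rates are given in Table 1.

**Table 1.** Rates of Algorithm 1 for logarithmic tolerances.

| $\nu$ | Worst case $\mathcal W_n(R)$ | Fixed problems |
|---|---|---|
| $\nu=0$ | $n^{-2+o(1)}$ | always $O(n^{-2})$ |
| $0<\nu<1$ | $n^{-2}\exp\big((1+o(1))\frac{R^2}{2c}\log^\nu n\big)$ | always at most $n^{-2+o(1)}$ |
| $\nu=1$ | $n^{-\max\{1,\,8c/(4c+R^2)\}+o(1)}$ | always at most $n^{-2+o(1)}$ |
| $\nu>1$ | $n^{-1+o(1)}$ | can be at least $1/(n\log^2n)$ for all $n\ge8$ |

The last column is Theorem 2, and the worst case for $\nu=1$ follows from (25). For $\nu>1$, we have $S_{1,n}^2=o(\log n)$, so $\Omega_n(R)=n^{-o(1)}$.

For $0\le\nu<1$, the inequality $S_{l,n}\ge\sqrt{\epsilon_n}\,(\log(n/l)-1)^+$ gives

$$1\le n^2\Omega_n(R)\le\exp\big(2+R^2/(2\epsilon_n)\big).$$

When $0<\nu<1$, the upper exponent is attained asymptotically by taking $\log(n/l)\sim R^2/(2\epsilon_n)$, because then $\epsilon_l\sim\epsilon_n$.

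At $\nu=1$, the worst-case exponent decreases continuously from $2$ to $1$ as $R$ increases from $0$ to $2\sqrt c$. Each fixed problem nevertheless has error at most $n^{-2+o(1)}$.

**Example 2.** The convergence theorem of [12] requires $\epsilon_n=o(\lambda_n)$, and the viscosity parameters $\lambda_n$ in its experiments are of order $1/n$. Any such tolerance satisfies $\sum\epsilon_n/n<\infty$. If it is nonincreasing and is used in (4), there is one problem on which every choice permitted by (5) gives $F_n\ge1/(n\log^2n)$ for all $n\ge8$. The exponent is then the same as without inertia.

**Example 3.** Let $\epsilon_n=1/(\log n\,\log\log n)$ for large $n$. The condition in Theorem 2(iii) holds, while that in (ii) fails. Hence a single run of Algorithm 1 on problem (22) can satisfy each of $F_n\le n^{-2}\log^5n$ and $F_n\ge1/(n\log^2n)$ infinitely often.

## 5. Conclusions

For convex SVIPs with a constant stepsize, $\alpha\ge3$ and a nonincreasing tolerance, formula (7) determines the worst-case error of the safeguarded inertial method up to logarithmic factors. The critical size of the tolerance is $1/\log n$. In particular, polynomially decaying tolerances give no improvement in the worst-case exponent. We have not determined the best logarithmic factors, the thresholds in a fixed finite dimension, or the rates with self-adaptive stepsizes and viscosity.
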